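# On the Modified Loss of Stochastic Gradient Descent at Arbitrarily Large Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward error analysis describes stochastic gradient descent (SGD) with a small learning rate as gradient flow on a modified loss. Every term of this expansion vanishes at parameters which interpolate the training set, and the expansion says nothing once the iterates begin to oscillate. We show that the modified loss has a closed-form completion which governs minibatch training beyond the edge of stability. We consider smooth interpolating models with a saturating loss, such as wide two-layer networks or models trained with clipped squared error. If every second epoch is run in reverse and the learning rate is warmed up, then with high probability a slightly perturbed run follows gradient flow on the completed loss along the manifold of minima. The learning rate may exceed the stability threshold by any fixed factor, and the minibatches may interact strongly. The same conclusion holds for random reshuffling when different minibatches have nearly orthogonal gradients, and it can fail for a fixed order without reversal. In a sparse regression problem, small batches with a large learning rate recover the target, while small learning rates and full batches do not.

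## 1 Introduction

Large learning rates and small batches often improve the test accuracy of neural networks. Building on Barrett & Dherin (2021), Smith et al. (2021) traced this benefit to discretization. Let the loss $C$ be the average of $m$ minibatch costs $\hat C_k$, and let $\epsilon$ be the learning rate. They showed that over one shuffled epoch the mean iterate agrees, up to $O(m^3\epsilon^3)$, with gradient flow on

$$C+\frac{\epsilon}{4m}\sum_{k=1}^m|\nabla\hat C_k|^2. \tag{1}$$

This result needs $m\epsilon$ to be small, and higher order terms cannot supply what is missing. A point which interpolates the data is fixed by every update, so every coefficient of the modified flow vanishes there. No truncation of the series can therefore describe motion from one interpolating solution to another. Smith et al. close by asking whether oscillations at large learning rates contribute something which their analysis misses.

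Most of what is known about these oscillations concerns full batch gradient descent. Arora et al. (2022) prove that normalized gradient descent, and gradient descent on $\sqrt C$, follow sharpness-reducing flows along a manifold of minima under an eigengap assumption. Damian et al. (2023) and MacDonald & Vidal (2026) analyze the dynamics near the threshold. Cohen et al. (2025), Regis & Chewi (2026) and Berthier (2026) derive continuous-time descriptions, and Litman (2026) characterizes period-two orbits variationally.

For minibatches, Li et al. (2022) obtain a limiting dynamics for independent noise and vanishing learning rate. Beneventano (2023) extends the one-epoch expansion of the mean iterate to large Hessians. Andreyev & Beneventano (2024) and Liao et al. (2026) study where the sharpness settles. We know of no earlier theorem which gives a modified loss for minibatch trajectories of general models beyond the threshold. The obstacle is that each minibatch drives its own oscillation, and these oscillations interfere.

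Our starting point is a remark of Smith et al.: following an epoch by its reversal removes the order dependence at second order in $\epsilon$. Reversal has also been studied as an optimization device (Rajput et al., 2022; Nguyen et al., 2026). We show that at large learning rates it gives the coupled oscillations a Lyapunov function, which is a sum of one term per minibatch. The minimum value of this function determines the implicit regularizer.

**Main Result.** Let $\omega\in\mathbb R^p$, let $F_k(\omega)\in\mathbb R^B$ be the residuals on minibatch $k$, and let $F=(F_1,\dots,F_m)\in\mathbb R^N$. We write $J=DF$ and $K=JJ^\top$, with blocks $J_k$ and $K_{jk}$. The interpolating set is $M=\{F=0\}$, and $P=I-J^\top K^{-1}J$ is its tangent projection. The minibatch costs are

$$\hat C_k(\omega)=\delta^2\,\ell\big(F_k(\omega)/\delta\big),\qquad \ell(x)=h(|x|). \tag{2}$$

We assume that $\ell\in C^3$, $h(0)=0$, $h''(0)=1$ and $h''>0$, that $h'$ is bounded, and that $h'(s)/s$ is strictly decreasing. Examples are $h(s)=\log\cosh s$ and $h(s)=\sqrt{1+s^2}-1$.

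Our small parameter is $\delta$. For a fixed model, (2) is squared error with the residual softly clipped at scale $\delta$. It also describes a network of width $\delta^{-2}$ trained on the fixed loss $\ell$, as explained in Section 2. On $M$, the sharpness of minibatch $k$ is $\lambda_k=\lambda_{\max}(K_{kk})$ for every $\delta$.

We define the *completed loss* by

$$\widetilde C(\omega)=\frac1m\sum_{k=1}^m\max_\xi\Big\{\hat C_k(\omega+\xi)-\frac{|\xi|^2}{\epsilon}\Big\}, \tag{3}$$

where $\xi$ ranges over a fixed small ball. Its first order expansion in $\epsilon$ is (1). On $M$ it equals $(\delta^2/m)R_\epsilon+O(\delta^3)$, where

$$R_\epsilon=\sum_{k=1}^m\Psi(\epsilon\lambda_k),\qquad \Psi(\kappa)=\max_{s\ge0}\Big\{h(s)-\frac{s^2}{\kappa}\Big\}. \tag{4}$$

The function $\Psi$ vanishes exactly for $\kappa\le2$. For $h(s)=\sqrt{1+s^2}-1$ it is $\Psi(\kappa)=(\kappa-2)_+^2/(4\kappa)$.

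We allow $n$ consecutive steps on each minibatch, as in the $n$-step SGD of Smith et al. Ordinary SGD is $n=1$. A *cycle* consists of two epochs. Cycle $t$ starts at $\omega_t$ and uses the learning rate $\epsilon_t=\epsilon(\tau_t)$, where $\tau_t=2t\delta^2$. It ends by adding $\sigma\zeta_{t+1}$, where the $\zeta_t$ are independent standard Gaussian vectors. Some perturbation is needed, since an iterate on $M$ would otherwise never move.

Gradient flow on the completed loss along $M$ is

$$\dot z\in-n\,\epsilon(\tau)\,P(z)\,\partial R_{\epsilon(\tau)}(z),\qquad z(0)\in M. \tag{5}$$

Here $\partial R_\epsilon$ is the convex hull of the vectors $\sum_k\epsilon\Psi'(\epsilon\lambda_k)\nabla(e_k^\top K_{kk}e_k)$, where each $e_k$ is a unit top eigenvector of $K_{kk}$, held fixed when differentiating. The right side of (5) is upper semicontinuous with compact convex values. Solutions therefore exist for as long as they remain in a compact set on which $K\succ0$ (Aubin & Cellina, 1984), and they stay in $M$.

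Let $z$ solve (5) on $[0,T]$. We assume the following for some constant $A\ge1$, which may be arbitrarily large.

- **(A1)** $T\le A$, and $\epsilon:[0,T]\to[1/A,A]$ is $A$-Lipschitz.
- **(A2)** On the $1/A$-neighbourhood $\mathcal U$ of $z([0,T])$, the map $F$ is $C^3$, $\|J\|\le A$, $\|D^2F\|\le A$ and $K\succeq I/A$. Also $|D^3F(\omega)[J(\omega')^\top u,v,v']|\le A|u||v||v'|$ for all $\omega,\omega'\in\mathcal U$.
- **(A3)** $|\omega_0-z(0)|\le A\delta$, and $\epsilon(0)\lambda_k(z(0))\le2-1/A$ for all $k$.

For a fixed $C^3$ model, (A2) only asks that $J$ have full rank along $z$. Assumption (A3) says that the schedule begins in the stable range.

**Theorem 1.** *Suppose that one of the following holds.*

*(i) Every cycle visits the minibatches in the order $1,\dots,m,m,\dots,1$. In this case set $\eta=0$.*

*(ii) Every epoch uses an independent uniformly random order, and $\|K_{jk}\|\le\eta$ on $M\cap\mathcal U$ for all $j\neq k$.*

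*For every $\gamma>0$ there is $c_0>0$, depending only on $\gamma,A,m,B,n,\ell$, with the following property. If $0<\delta\le\frac12$, $0<\sigma\le\delta^4/\sqrt p$ and $(\delta+\eta)\log^2(1/\sigma)\le c_0$, then with probability at least $1-\gamma$,*

$$\max_{t:\ \tau_t\le T}|\omega_t-z(\tau_t)|\le\gamma .$$

The theorem describes individual runs over $T/\delta^2$ epochs. Any number of minibatches may be unstable at once, and they may cross the threshold in any manner. We need no eigengap, and in case (i) the interaction between minibatches need not be small. In that case the perturbation can be as small as $\exp(-\sqrt{c_0/\delta})$.

**Paper structure.** Section 2 proves Theorem 1, with two steps deferred to the appendices. Section 3 derives a separation in test error between small and large batches. Section 4 shows that the effect is not determined by temperature, and that the theorem fails for a fixed order without reversal.

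## 2 An Analysis of SGD Without Expanding in the Learning Rate

We first treat a single minibatch, then couple the minibatches with the kernel frozen, and finally let the kernel move. Constants in $O(\cdot)$ and $\lesssim$, and positive constants $c$, depend only on $A,m,B,n,\ell$.

### 2.1 The Completed Loss of a Single Minibatch

We begin by checking the two limits of (3), taking the ball to have radius $1/(2A)$. As $\epsilon\to0$ with $\omega$ and $\delta$ fixed, the maximizer is $\xi=\frac\epsilon2\nabla\hat C_k$ to first order, which gives (1).

Next let $\omega=z(\tau)$. Since $\hat C_k(\omega+\xi)\lesssim\delta|\xi|$, the maximizer has the form $\xi=\delta v$ with $|v|\lesssim1$. The objective is then $\delta^2\big(\ell(J_kv)-|v|^2/\epsilon\big)+O(\delta^3)$. Maximizing over $v$ gives (4).

The proof uses a dual form of this maximum. The Hessian $\nabla^2\ell(x)$ has eigenvalue $h''(|x|)$ along $x$ and $h'(|x|)/|x|$ on $x^\perp$, so $0\prec\nabla^2\ell\preceq I$. Thus $\nabla\ell$ is a diffeomorphism onto a bounded open ball, on which the convex conjugate $\ell^*$ is $C^3$. For a $B\times B$ matrix $D\succ0$, define

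$$\phi(x)=x-D\nabla\ell(x),\qquad g(x)=\tfrac12\big(x+\phi(x)\big),\qquad V(r)=\ell^*(r)-\tfrac14r^\top Dr .$$

When $D=\epsilon K_{kk}$, the map $\phi$ is the effect of one step on the scaled residual $F_k/\delta$ of the linearized model. We have

$$\nabla V(\nabla\ell(x))=g(x). \tag{6}$$

Critical points of $V$ therefore correspond to symmetric oscillations, $\phi(x)=-x$.

Let $s(\kappa)=0$ for $\kappa\le2$. For $\kappa>2$, let $s(\kappa)$ be the unique positive root of $h'(s)/s=2/\kappa$. This is the maximizer in (4), and so $\Psi'(\kappa)=h'(s(\kappa))^2/4$.

**Lemma 1.** *Let $\kappa=\lambda_{\max}(D)\le A^3$.*

*(a) The minimizers of $V$ are the vectors $h'(s(\kappa))e$, with $e$ a unit top eigenvector of $D$, and $\min V=-\Psi(\kappa)$.*

*(b) There is $c>0$ such that $V(\nabla\ell(x))\le\min V+c$ implies $|x|\lesssim1$.*

*(c) If $g(x)=0$ and $\nabla\ell(x)$ does not minimize $V$, then $D\nabla^2\ell(x)$ has an eigenvalue greater than $2$.*

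*Proof.* On each sphere about the origin, $V$ is smallest along top eigenvectors. For any unit vector $e$,

$$\tfrac{d}{ds}V(h'(s)e)=h''(s)\big(s-\tfrac12(e^\top De)\,h'(s)\big).$$

The sign of this derivative identifies the minimizers in (a). The value follows from $\ell^*(h'(s)e)=sh'(s)-h(s)$.

The derivative is at least $h''(s)$ for $s\ge s_1:=1+A^3\sup h'$. Hence (b) holds for any $c<h'(s_1+1)-h'(s_1)$.

For (c), if $x=0$ then $\kappa>2$ by (a), and $\nabla^2\ell(0)=I$. If $x\ne0$, then $x$ is an eigenvector of $D$ with eigenvalue $\kappa'=2|x|/h'(|x|)$, and $\kappa'<\kappa$ by (a). A top eigenvector $e$ is then orthogonal to $x$, so $D\nabla^2\ell(x)e=(2\kappa/\kappa')e$. ∎

### 2.2 A Lyapunov Function for Reversed Epochs

Fix a symmetric matrix $G$ with $A^{-2}I\preceq G\preceq A^3I$. It stands for $\epsilon K$. Its diagonal blocks $D_k$ define maps $\phi_k,g_k,V_k$ as above. Let $\iota_k:\mathbb R^B\to\mathbb R^N$ be the inclusion of block $k$. A *frozen step* on minibatch $k$ acts on $f\in\mathbb R^N$ by

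$$f\mapsto f-G\iota_k\nabla\ell(f_k).$$

Put $q=nm$ and $k_i=\lceil i/n\rceil$. We label the steps of the first epoch $1,\dots,q$ and those of the reversed epoch $q,\dots,1$, so that both steps labelled $i$ use minibatch $k_i$. Starting from $f$, denote the residuals met at these two steps by $x_i$ and $-x_i'$. Set $r_i=\nabla\ell(x_i)$ and $r_i'=\nabla\ell(x_i')$. Let $\Phi f$ be the state at the end of the cycle, and define the *energy*

$$\mathcal E(G,f)=\sum_{i=1}^q\big(V_{k_i}(r_i)-\min V_{k_i}\big).$$

The maps $\Phi$, $x_i$ and $x_i'$ are Lipschitz in $(G,f)$, and $\mathcal E$ is locally Lipschitz.

**Lemma 2.** *There is $a_0>0$ such that the set $\{(G,f):\mathcal E\le a_0\}$ is compact, and on this set*

$$\sum_i|x_i'-x_i|\lesssim|\Phi f-f|,\qquad \mathcal E(G,\Phi f)\le\mathcal E(G,f)-c|\Phi f-f|^2. \tag{7}$$

*At points of this set with $\Phi f=f$, we have $g_{k_i}(x_i)=0$ for all $i$.*

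*Proof.* Compactness follows from Lemma 1(b), because frozen steps have bounded length. If $\mathcal E=0$, step $i$ turns $x_i$ into $-x_i$. The reversed epoch then undoes the steps one by one, so $x'=x$. By compactness, $r'-r$ is uniformly small when $a_0$ is small.

Let $y^0,\dots,y^q$ be the states of the first epoch, and let $\tilde y^q=y^q,\dots,\tilde y^0$ be those of the second. Then

$$\tilde y^i-y^i=Gw_i,\qquad w_i=\sum_{j>i}\iota_{k_j}(r_j'-r_j).$$

In particular $\Phi f-f=Gw$, where $w=w_0$. Since $g$ is odd and returns the midpoint of a step,

$$g_{k_i}(x_i)+g_{k_i}(x_i')=\tfrac12\iota_{k_i}^\top\big(y^{i-1}+y^i-\tilde y^{i-1}-\tilde y^i\big)=-\tfrac12\iota_{k_i}^\top G(w_{i-1}+w_i). \tag{8}$$

We take the inner product with $r_i'-r_i$ and use $\iota_{k_i}(r_i'-r_i)=w_{i-1}-w_i$. The sum over $i$ telescopes:

$$\sum_i\big\langle g_{k_i}(x_i)+g_{k_i}(x_i'),\,r_i'-r_i\big\rangle=-\tfrac12w^\top Gw .$$

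By (6) and the trapezoidal rule,

$$\sum_i\big(V_{k_i}(r_i')-V_{k_i}(r_i)\big)=-\tfrac14w^\top Gw+O\Big(\sum_i|r_i'-r_i|^3\Big). \tag{9}$$

We also have

$$\sum_i|r_i'-r_i|\lesssim|w|. \tag{10}$$

For $n=1$ this is immediate, since the vectors $r_i'-r_i$ are the blocks of $w$. Appendix B proves it for $n>1$.

Inequality (10) gives the first part of (7). It also shows that (9) is at most $-c|w|^2$ when $a_0$ is small. As each $V_k$ is even, the energy of the second epoch is lower than that of the first by at least $c|w|^2$. The third epoch is the reversal of the second, so the same argument shows that the energy does not rise again. This proves (7).

Finally, if $w=0$ then $r'=r$ and every $w_i=0$. Equation (8) then gives $g_{k_i}(x_i)=0$. ∎

The off-diagonal blocks of $G$ enter (9) only through the dissipation $w^\top Gw$. This is why strong interactions between minibatches do no harm.

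We next show that fixed points with positive energy are unstable. For any $N\times p$ matrix $Y$ with $YY^\top=G$ and row blocks $Y_k$, let

$$\mathcal T=\big(I-Y_{k_q}^\top\nabla^2\ell(x_q)Y_{k_q}\big)\cdots\big(I-Y_{k_1}^\top\nabla^2\ell(x_1)Y_{k_1}\big).$$

This matrix is the identity on $\ker Y$ and preserves $(\ker Y)^\perp$. Write $Y=G^{1/2}O$ with $OO^\top=I$. This shows that the norm $\Lambda$ of $\mathcal T$ on $(\ker Y)^\perp$ is a continuous function of $(G,f)$ alone.

**Lemma 3.** *If $0<\mathcal E(G,f)\le a_0$ and $\Phi f=f$, then $\Lambda>1$.*

*Proof.* By Lemma 2, the residuals met on minibatch $k$ agree up to sign, so they share a Hessian $H_k$. Hence $\mathcal T=Q_m^n\cdots Q_1^n$, where $Q_k=I-Y_k^\top H_kY_k$. By Lemma 1(c), some $Y_k^\top H_kY_k$ has an eigenvector $e$ with eigenvalue $\mu>2$. Since $Y$ is onto, we can choose $v$ with

$$Y_jv=0\quad(j<k),\qquad Y_kv=Y_ke,\qquad Y_jv=Y_j(e-Q_k^ne)\quad(j>k).$$

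The factors with $j<k$ fix $v$. Next, $Q_k^nv=(v-e)+(1-\mu)^ne$, and the factors with $j>k$ fix this vector. The vector $v-e\in\ker Y_k$ is orthogonal to $e$, so $|\mathcal Tv|>|v|$. ∎

### 2.3 From the Oscillations to the Modified Flow

We may assume $\gamma\le1/(4A)$, and we extend $\epsilon$ as a constant beyond $T$. Put

$$\nu=\delta+\eta,\quad f^t=F(\omega_t)/\delta,\quad G^t=\epsilon_tK(\omega_t),\quad \mathcal E_t=\mathcal E(G^t,f^t),\quad \Delta_t=\omega_t-z(\tau_t).$$

Let $t_*$ be the first $t$ with $|\Delta_t|>\gamma$, or the last $t$ with $\tau_t\le T$ if there is none. Let $\Omega$ be the event that $|\sigma\zeta_t|\le\delta^3$ for all $t\le2A/\delta^2$. Since $\mathbb E|\zeta_t|^4\le3p^2$, Markov's inequality gives $\mathbb P(\Omega^c)\lesssim\delta^2$. We work on $\Omega$. Every step in $\mathcal U$ has length $O(\delta)$, and each Taylor expansion below takes place in a ball of radius $1/A$ about a point of $z$.

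**Comparison with the frozen cycle.** A true step acts on $F/\delta$ as a frozen step with matrix $G^t$, up to $O(\delta)$. Suppose $|f^t|\lesssim1$, and compute $x_i,x_i',r_i,r_i'$ and $\Phi$ from $(G^t,f^t)$. Then the true steps labelled $i$ meet the residuals $x_i+O(\nu)$ and $-x_i'+O(\nu)$, and

$$|f^{t+1}-\Phi f^t|\lesssim\nu,\qquad\|G^{t+1}-G^t\|\lesssim\delta. \tag{11}$$

In case (i), this follows because $\nabla\ell$ is Lipschitz.

In case (ii), we give the successive visits to each minibatch the labels they would have in case (i). Following $\dot\omega=-J^\top K^{-1}F(\omega_t)$ for unit time reaches $M$ within distance $O(\delta)$, so the off-diagonal blocks of $G^t$ are $O(\nu)$. The true and frozen cycles are therefore both within $O(\nu)$ of the block-diagonal system, in which the order of the minibatches is irrelevant.

Combining (7) and (11), we obtain

$$\mathcal E_{t+1}\le\mathcal E_t-c|f^{t+1}-f^t|^2+O(\nu)\qquad\text{whenever }\mathcal E_t\le a_0. \tag{12}$$

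The errors in (12) could accumulate while the iterates linger near a fixed point of $\Phi$. Appendix A uses Lemma 3 to rule this out.

**Lemma 4.** *Let $0<a\le a_0/4$, and let $c_0$ be small enough depending on $a$. There is a deterministic $t_0\ge1$, bounded in terms of $a$, such that with probability $1-O(\delta^2)$ the event $\Omega$ holds and $\mathcal E_t\le3a$ for all $t_0\le t\le t_*$. In case (ii), this is true for every fixed sequence of orders.*

We now prove Theorem 1. Fix $a$, assume $\nu\le a$, and work on the event of Lemma 4. Implied constants below do not depend on $a$. For $t\le t_0$ we have $|\Delta_t|\lesssim t_0\delta$, so consider $t_0\le t<t_*$.

**The displacement in one cycle.** Since $\mathcal E\ge0$, (7) gives $|r_i'-r_i|\lesssim\sqrt a$. Let $u_1,\dots,u_{2q}\in\mathbb R^N$ be the vectors $\iota_k\nabla\ell(F_k/\delta)$ used by the successive true steps. For a step labelled $i$, this vector is $\pm\iota_{k_i}r_i+O(\sqrt a)$, with the plus sign in the first epoch.

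Expanding about $\omega_t$ and using (A2),

$$d_t:=\omega_{t+1}-\omega_t=-\epsilon_t\delta J^\top\sum_lu_l+\epsilon_t^2\delta^2\sum_{l'<l}\nabla^2\langle u_l,F\rangle\,J^\top u_{l'}+O(\delta^3).$$

In particular $|d_t|\lesssim\delta\sqrt a$. Up to $O(\sqrt a)$, the double sum equals

$$\sum_{i,j}c_{ij}\,\nabla^2\langle r_i,F_{k_i}\rangle\,J_{k_j}^\top r_j,\qquad c_{ij}=\mathbf 1[j\prec_1i]-1+\mathbf 1[j\prec_2i],$$

where $\prec_1$ and $\prec_2$ denote strict precedence in the two epochs.

The diagonal terms sum to $-\frac12\nabla\Gamma_r$, where $\Gamma_r=\sum_i|J_{k_i}^\top r_i|^2$. Let $\Xi_t$ be the sum of the other terms. We have $c_{ij}=0$ whenever $i\ne j$ occur in opposite orders in the two epochs. Thus $\Xi_t=0$ in case (i). In case (ii), $\Xi_t$ is bounded and has mean zero given the past. Writing $P_t=P(\omega_t)$, we conclude that

$$P_td_t=\epsilon_t^2\delta^2P_t\big(-\tfrac12\nabla\Gamma_r(\omega_t)+\Xi_t\big)+O(\delta^2\sqrt a). \tag{13}$$

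The gradient norm penalty of (1) has reappeared, now evaluated on the oscillation.

**The tangential component.** Let $\tau\in[\tau_t,\tau_{t+1}]$ and $z=z(\tau)$. By Lemma 1(a), for almost every such $\tau$ the velocity $\dot z$ is a convex combination of vectors $-\frac14\epsilon(\tau)^2P(z)\nabla\Gamma_{r^*}(z)$, where $r^*$ minimizes

$$\sum_i\ell^*(r_i^*)-\tfrac14\epsilon(\tau)\,\Gamma_{r^*}(z).$$

Since $\mathcal E_t\le3a$, the tuple $r$ minimizes the same expression at $\omega_t$ up to $O(a)$. Adding the two optimality inequalities gives

$$\big(\Gamma_r(\omega_t)-\Gamma_r(z)\big)-\big(\Gamma_{r^*}(\omega_t)-\Gamma_{r^*}(z)\big)\ge-O(a).$$

The Hessians of $\Gamma_r$ and $\Gamma_{r^*}$ are bounded by (A2). Moreover $F(z)=0$ and $|F(\omega_t)|\lesssim\delta$, so both $J(\omega_t)\Delta_t$ and $J(z)\Delta_t$ are $O(\delta+|\Delta_t|^2)$. We may therefore linearize the differences and insert the projections:

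$$\big\langle\Delta_t,\ P_t\nabla\Gamma_r(\omega_t)-P(z)\nabla\Gamma_{r^*}(z)\big\rangle\ge-O(a+|\Delta_t|^2).$$

Put $\chi_t=\epsilon_t^2\delta^2\langle\Delta_t,P_t\Xi_t\rangle$. Integrating over $\tau$ and using (13),

$$\big\langle\Delta_t,\ P_td_t-z(\tau_{t+1})+z(\tau_t)\big\rangle\le\chi_t+O\big(\delta^2(\sqrt a+|\Delta_t|^2)\big). \tag{14}$$

**The normal component.** Let $\mu_t=K(\omega_t)^{-1}J(\omega_t)\Delta_t$. Since $Jd_t=\delta(f^{t+1}-f^t)+O(|d_t|^2)$, we have

$$\langle\Delta_t,(I-P_t)d_t\rangle=\delta\langle\mu_t,f^{t+1}-f^t\rangle+O(\delta^2a).$$

We also have $|\mu_{t+1}-\mu_t|\lesssim\delta\sqrt a$ and $|\Delta_{t+1}-\Delta_t|^2\lesssim\delta^2a$. Define $Z_t=\frac12|\Delta_t|^2-\delta\langle\mu_t,f^t\rangle$, which equals $\frac12|\Delta_t|^2+O(\delta)$. With (14), these estimates give

$$Z_{t+1}-Z_t\le\chi_t+O\big(\delta^2(\sqrt a+|\Delta_t|^2)\big).$$

**Conclusion.** The variables $\chi_t\mathbf 1[t_0\le t<t_*]$ are defined on the whole probability space, and they are martingale differences of size $O(\delta^2)$. By Doob's inequality, their partial sums stay below $\sqrt\delta$ with probability $1-O(\delta)$. For $c_0$ small enough depending on $a$, it follows that

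$$|\Delta_t|^2\lesssim\sqrt a+\delta^2\sum_{t'<t}|\Delta_{t'}|^2\qquad\text{for all }t\le t_*.$$

Grönwall's inequality gives $|\Delta_t|^2\lesssim\sqrt a$. We choose $a$ so that this bound is at most $\gamma^2$, and then choose $c_0$. Then $t_*$ is the final time, and the total failure probability is at most $\gamma$. This proves Theorem 1. ∎

### Remarks on the Analysis

Assumption (A2) is phrased so that it can hold uniformly in the width. Consider the network $x\mapsto\delta\sum_j\pm\varphi(W_j\cdot x)$ with $\delta^{-2}$ neurons, fixed signs and unit inputs, where $\varphi\in C^3$ has bounded first, second and third derivatives. Put $\omega=\delta W$, and let $F$ be $\delta$ times the prediction error. SGD in $W$ on the loss $\ell$ is then exactly SGD in $\omega$ on (2).

Neuron by neuron, $J^\top u$ is $O(\delta|u|)$, $D^2F$ is $O(1)$ and $D^3F$ is $O(1/\delta)$. This gives the upper bounds in (A2). The lower bound on $K$ remains an assumption. A displacement of order one in $\omega$ is a root mean square displacement of order one per neuron, so the theorem follows the network out of the lazy regime of Chizat et al. (2019). In this model, $\eta$ is bounded by a constant times the largest inner product, in absolute value, between inputs in different minibatches.

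The zeros of $R_\epsilon$ are the interpolating points at which *every* minibatch has sharpness at most $2/\epsilon$. For $B=1$ and very large $\epsilon$, $R_\epsilon$ is to leading order proportional to $\operatorname{tr}K$. This is the regularizer which label noise induces at vanishing learning rates (Li et al., 2022).

Several ingredients have precedents. The function maximized in (3) is a penalized, per-batch form of the sharpness-aware loss of Foret et al. (2021). For one batch and an even loss, it coincides on $M$ with the centred edge coupling of Litman (2026). The symmetry of a forward and backward sweep is classical for linear systems (Björck & Elfving, 1979). The step which makes the minibatch problem tractable is the nonlinear identity (9), together with Lemma 3.

## 3 Generalization and the Batch Size

The regularizer (4) involves the sharpness of individual minibatches, so changing the batch size changes which solutions are preferred. We now show that this can decide whether learning succeeds.

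We use the diagonal linear network $\beta=u^2-v^2$, with parameters $\omega=(u,v)\in\mathbb R^{2d}$ and coordinatewise operations (Woodworth et al., 2020). Even et al. (2023) showed that large steps affect SGD and full batch descent differently in this model. Li et al. (2022) obtained sparse recovery using injected label noise.

Let $\beta^*$ have $k_*$ entries equal to $\pm1$, with the others zero. Let $X\in\{\pm1\}^{N\times d}$ be uniformly random, with noiseless labels $X\beta^*$. The test error is $|\beta-\beta^*|^2$, so the zero predictor has error $k_*$. We take $F=B^{-1/2}X(\beta-\beta^*)$. All runs start at the same point $z(0)$, at which $\beta$ is the interpolant of least Euclidean norm, $u,v>0$ and $u_jv_j=1/d$. Schedules are positive, bounded and Lipschitz.

**Theorem 2.** *Fix $k_*$, and let $N\to\infty$ with $d\ge N^3$ and $\log d=o(N)$. With probability tending to one, the following holds for every $n$. In each case the flow (5) exists for all time.*

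*(a) If $B=1$ and $\epsilon(\tau)$ is eventually a constant at least $1/(2k_*)$, the test error tends to zero as $\tau\to\infty$.*

*(b) If $B=1$ and $\epsilon(\tau)\max_k\lambda_k(z(0))\le2$ throughout, the test error is always at least $k_*-o(1)$.*

*(c) If $B=N$, the test error is always at least $k_*-o(1)$, whatever the schedule.*

Fix a dataset, a time horizon and a schedule which starts in the stable range. Theorem 1 then transfers these conclusions to SGD with reversed epochs as $\delta\to0$.

*Proof.* Hoeffding's inequality shows that the columns of $X$ satisfy $\max_{i\neq j}|X_i^\top X_j|=o(N)$ with probability tending to one. Also $\mathbb E\|XX^\top/d-I\|_F^2\le N^2/d\to0$. We may therefore assume the first bound together with $\|XX^\top/d-I\|=o(1)$.

These bounds have two consequences. First, the initial predictor $X^\top(XX^\top)^{-1}X\beta^*$ satisfies

$$\beta_j(0)=\tfrac Nd\big(\beta_j^*+o(1)\big)\quad\text{uniformly in }j. \tag{15}$$

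Second, $Xw=0$ implies $\|w\|_\infty=o(\|w\|_1)$, and hence $\|\beta^*+w\|_1>k_*$ if $w\ne0$. So $\beta^*$ is the only interpolant with $\ell_1$ norm at most $k_*$. This is the standard coherence argument of Donoho & Elad (2003).

Vectors in the range of $J^\top$ have the form $(u\,X^\top\mu,\,-v\,X^\top\mu)$. Motion along them conserves each $u_jv_j$, and it changes $b=\log(u/v)$ only within the range of $X^\top$. The kernel $K$ is positive definite whenever $u,v>0$.

*Batch size one.* Every $\lambda_k$ equals $4|z|^2$. The flow is therefore $\dot z=-\alpha Pz$, where $\alpha=8nN\epsilon^2\Psi'(4\epsilon|z|^2)\ge0$. It follows that $|z|$ is nonincreasing, that $b-b(0)\in\operatorname{range}X^\top$, and that

$$u_jv_j=e^{-S}/d,\qquad S=2\int_0^\tau\alpha .$$

On bounded time intervals the flow stays in a compact subset of the positive orthant, so it exists globally. In case (b) we have $\alpha=0$, and (15) gives the claim.

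In case (a), it suffices to prove $\limsup\|\beta\|_1\le k_*$. If $\lim|z|^2\le1/(2\epsilon)$, this follows from $\|\beta\|_1\le|z|^2$.

Otherwise $\alpha$ is eventually bounded below, and $S\to\infty$. We have $b_j=\operatorname{arsinh}(d\,e^S\beta_j/2)$, and $\beta$ is bounded. Hence $|b_j|\le S+O(1)$ and $b_j\beta_j\ge S|\beta_j|-O(1)$, where the constants now depend on the dataset. Since $\langle b-b(0),\beta-\beta^*\rangle=0$, we obtain $S\|\beta\|_1\le Sk_*+O(1)$. This proves (a).

*Full batch.* Here $K=\frac4NX\operatorname{diag}(u^2+v^2)X^\top$. Let $\lambda$ be its top eigenvalue. Testing $K$ on the column $X_j$ gives

$$\lambda\ge4(u_j^2+v_j^2)\ge4|\beta_j|. \tag{16}$$

We split the diagonal into the support of $\beta^*$ and its complement. Then (15) gives

$$\lambda(z(0))\le\tfrac4N\big(k_*N\cdot O(N/d)+2d\cdot o(N/d)\big)=o(1).$$

The flow has the form $\dot z=-\alpha P\bar g$, where $\alpha\ge0$ and $\bar g$ is an average of vectors $\nabla(e^\top Ke)$ over unit top eigenvectors $e$. Each function $e^\top Ke$ touches $\lambda$ from below. So for almost every time, $\dot\lambda=\langle\nabla(e^\top Ke),\dot z\rangle$ for all such $e$. Averaging gives $\dot\lambda=-\alpha|P\bar g|^2\le0$.

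By (16), $z$ stays bounded and $\|\beta\|_\infty=o(1)$ at all times, which gives the error bound. Finally, the components of $\bar g$ in the coordinates $(u_j,v_j)$ are $c_j(u_j,v_j)$ with $0\le c_j\le8$. So $u_jv_j$ decays at a bounded rate, and the flow exists globally. ∎

## 4 Temperature and the Order of the Minibatches

Smith et al. introduced $n$-step SGD to distinguish the learning rate $\epsilon$ from the temperature $n\epsilon/B$ of the associated stochastic differential equation. On an interpolating network, they found that test accuracy depended on $\epsilon$ and hardly on $n$.

Theorem 1 gives an exact counterpart in our setting. The regularizer $R_\epsilon$ does not involve $n$, which only sets the speed of the flow. For example, take $n=1$ with a schedule $\epsilon(\tau)$ as in Theorem 2(a). For large $n$, the schedule $\epsilon(\tau)/n$ falls under Theorem 2(b). These two runs have the same temperature at all times, yet the first recovers the target and the second learns nothing.

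The assumption on the order cannot be dropped. Take $m=2$, $B=n=1$ and $\omega=(u_1,u_2,\theta)$, with

$$F_1=u_1\cos\theta-u_2\sin\theta,\qquad F_2=u_1\sin\theta+u_2\cos\theta .$$

Then $M$ is the $\theta$-axis, and $K=I$ on $M$. The function $R_\epsilon$ is constant on $M$. By Theorem 1, neither reversed epochs nor random reshuffling produce any motion in the limit.

**Proposition 5.** *Start this model at the origin, take $\sigma=\delta^5$, and use the order $1,2$ in every epoch. Let the schedule satisfy (A1), start below $2$, and equal $\bar\epsilon>2$ on $[T_0,T]$. As $\delta\to0$, the change in $\theta$ between the slow times $T_0$ and $T$ converges in law to $\pm4s(\bar\epsilon)^2(T-T_0)$, with a uniformly random sign.*

*Proof.* Lemma 4 applies to this fixed order with $\eta=0$. Its proof uses $t_*$ only to keep the iterates where (A2) holds. Here (A2) holds uniformly near the whole axis, and small energy keeps the iterates within $O(\delta)$ of the axis. We may therefore replace $t_*$ by the final time.

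Write $s=s(\bar\epsilon)$. With probability tending to one, $f^t$ is within $o(1)$ of one of the four points $(\pm s,\pm s)$ throughout $[T_0,T]$. By (7) and (11), it is always the same point. At that point $\bar\epsilon\,\ell'(f_k)=2f_k$.

We have $\partial_\theta F_1=-F_2$ and $\partial_\theta F_2=F_1$. Up to $o(\delta^2)$, the first step of an epoch adds $2\delta^2f_1f_2$ to $\theta$, and it reverses the first residual. The second step adds the same amount and reverses the second residual. Each epoch thus adds $4\delta^2f_1f_2+o(\delta^2)$ and preserves the sign of $f_1f_2$. The symmetry $(u_1,u_2,\theta)\mapsto(u_1,-u_2,-\theta)$ makes the two signs equally likely. ∎

The model is periodic in $\theta$, so this run circulates around a closed loop of equivalent minima at constant speed. No gradient flow on that loop can do so.

## 5 Discussion

Within our setting, the question raised by Smith et al. has a two-part answer. Oscillations do produce a generalization benefit, and it is invisible at every order of backward error analysis. With reversed epochs, this benefit is nevertheless described by a modified loss, namely the completion (3) of their regularizer. With a fixed order and no reversal, oscillations can also produce motion which no loss describes.

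The analysis has clear limits. It requires interpolation with a nondegenerate kernel, and a radial loss with bounded slope. It therefore does not cover cross-entropy or unclipped squared error, and for $B>1$ the clipping acts on the whole minibatch. The constant $c_0$ comes from compactness and may be very small for large datasets. Lemma 2 is local in the energy, which is why we need warm-up, and we have not treated a catapult from a cold start. Random reshuffling with strongly interacting minibatches remains open.

## Appendix A: The Energy Stays Small

We prove Lemma 4 in three steps. The second adapts the coupling argument which Jin et al. (2017) use to escape saddle points.

**Reaching small energy.** By (A3), $|f^0|\lesssim1$, and for small $\delta$ the diagonal blocks of $G^0$ have norm at most $2-1/(2A)$. Consider a frozen step with residual $x$ and $r=\nabla\ell(x)$. Since $\langle x,r\rangle\ge|r|^2$, this step changes $f^\top(G^0)^{-1}f$ by

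$$-2\langle x,r\rangle+r^\top D_kr\le-|r|^2/(2A).$$

The frozen orbit is therefore bounded. Moreover, for any $t_1$, some frozen cycle $t_0\in[1,t_1]$ has $\sum_i|r_i|^2\lesssim1/t_1$.

Here $\min V_k=V_k(0)=0$, so this cycle has energy at most $a$ if $t_1=t_1(a)$ is large. Applying (11) at most $t_1$ times gives $\mathcal E_{t_0}\le2a$ for small $\nu$.

**Leaving unstable oscillations.** By Lemma 3 and compactness, there are $\vartheta,b_0\in(0,1)$, depending on $a$, such that

$$\Lambda^2\ge1+\vartheta\qquad\text{whenever}\quad a/2\le\mathcal E\le a_0\quad\text{and}\quad|\Phi f-f|\le2b_0. \tag{17}$$

Set $L=\lceil2\log(1/\sigma)/\log(1+\vartheta/2)\rceil$. Taking $c_0$ small makes $L^2\nu$ as small as we wish. In particular, on $\Omega$ the iterates stay in $\mathcal U$ for $L$ cycles after any $t\le t_*$.

Let $b\le b_0$ be chosen below. For $t\ge1$, let $\mathcal B_t$ be the event that

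$$\Omega\text{ holds},\qquad t\le t_*,\qquad a\le\mathcal E_t\le2a,\qquad\max_{j\le L}|f^{t+j}-f^t|\le b.$$

We claim that $\mathbb P(\mathcal B_t)\le\sigma$.

Condition on all the orders and on $\zeta_1,\dots,\zeta_{t-1}$. This fixes $\bar\omega=\omega_t-\sigma\zeta_t$. If $\mathcal B_t$ is still possible, then by (11) the state $(\epsilon_tK(\bar\omega),F(\bar\omega)/\delta)$ satisfies the hypotheses of (17). Let $\bar x_i$ be its frozen residuals, and form $\mathcal T$ with $Y=\sqrt{\epsilon_t}J(\bar\omega)$. The matrix $W=\mathcal T^\top\mathcal T$ has a unit eigenvector $v$ with eigenvalue at least $1+\vartheta$.

Condition further on the later perturbations and on the component of $\zeta_t$ orthogonal to $v$. Only the standard Gaussian $\langle\zeta_t,v\rangle$ remains random. Suppose that two of its values, $\alpha$ and $\alpha'$, both lead to $\mathcal B_t$.

For $L$ cycles, both runs stay within $O(L\delta)$ of $\bar\omega$. By (7) and the comparison with the frozen cycle, their residuals at steps labelled $i$ lie within $O(b+L\nu)$ of $\bar x_i$ in first epochs, and of $-\bar x_i$ in second epochs. At simultaneous iterates $\omega,\omega'$ of the two runs,

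$$\nabla\hat C_k(\omega)-\nabla\hat C_k(\omega')=\delta\big(J_k(\omega)-J_k(\omega')\big)^\top\nabla\ell\big(F_k(\omega)/\delta\big)+J_k(\omega')^\top\bar H\bar J(\omega-\omega').$$

Here $\bar H$ averages $\nabla^2\ell$ between the two residuals, and $\bar J$ averages $J_k$ between the two iterates. Since $\nabla^2\ell$ is even, a step labelled $i$ multiplies the difference of the runs by

$$I-Y_{k_i}^\top\nabla^2\ell(\bar x_i)Y_{k_i}+O(b+L\nu).$$

In case (ii), factors from different minibatches commute up to $O(\nu)$. In both cases, the difference $\psi_j$ after $j$ cycles therefore satisfies

$$\psi_0=\sigma(\alpha-\alpha')v,\qquad|\psi_{j+1}-W\psi_j|\le\rho|\psi_j|,\qquad\rho\lesssim b+L\nu .$$

The matrix $W$ is positive semidefinite, and at most $N$ of its eigenvalues differ from $1$. So some interval $(\lambda_-,\lambda_+)\subset(1+\vartheta/2,\,1+\vartheta)$ of length $\vartheta/(2N+2)$ contains no eigenvalue. Let $\Pi_+$ and $\Pi_-$ be the spectral projections above and below this interval. We choose $b$, and then $c_0$, so that $4\rho\le\lambda_+-\lambda_-$.

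If $|\Pi_-\psi_j|\le|\Pi_+\psi_j|$, then

$$|\Pi_+\psi_{j+1}|\ge(\lambda_+-2\rho)|\Pi_+\psi_j|\ge(\lambda_-+2\rho)|\Pi_+\psi_j|\ge|\Pi_-\psi_{j+1}|.$$

The condition holds at $j=0$, so by induction

$$|\psi_L|\ge(1+\vartheta/2)^L\sigma|\alpha-\alpha'|\ge|\alpha-\alpha'|/\sigma .$$

On the other hand $|\psi_L|=O(L\delta)\le1$. The values which lead to $\mathcal B_t$ thus lie in an interval of length $\sigma$, and the claim follows.

**Iterating.** There are $O(\delta^{-2})$ cycles and $\sigma\le\delta^4$. So with probability $1-O(\delta^2)$, the event $\Omega$ holds and no $\mathcal B_t$ occurs.

Suppose that $t_0\le t\le t_*$ and $\mathcal E_t\le2a$. By (12),

$$\mathcal E_{t+j}\le\mathcal E_t+O(L\nu)\le\mathcal E_t+a\le3a\qquad\text{for }j\le L.$$

If $\mathcal E_t<a$, this gives $\mathcal E_{t+L}\le2a$. Otherwise $f$ moves by more than $b$ during these $L$ cycles, because $\mathcal B_t$ does not occur. The Cauchy–Schwarz inequality and (12) then give

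$$\mathcal E_{t+L}\le\mathcal E_t-cb^2/L+O(L\nu)\le2a,$$

since $L^2\nu$ is small. Induction over $t=t_0,\,t_0+L,\,t_0+2L,\dots$ completes the proof. ∎

## Appendix B: Repeated Steps on a Minibatch

We prove (10) for $n>1$. Fix a minibatch $k$, write $\phi=\phi_k$, and let $x$ be the first residual met on it.

When $i$ is a multiple of $n$, the vector $w_i$ is obtained from $w$ by deleting blocks, so $|\tilde y^i-y^i|\lesssim|w|$. Taking $i=kn$ shows that the reversed epoch enters minibatch $k$ with residual $\phi^n(x)+O(|w|)$. Taking $i=(k-1)n$ shows that it leaves with residual $x+O(|w|)$. Hence $|\phi^{2n}(x)-x|\lesssim|w|$.

We can write

$$\phi^{2n}(x)-x=S\big(\phi^2(x)-x\big),\qquad S=\sum_{l=0}^{n-1}\int_0^1(\phi^{2l})'\big(x+\theta(\phi^2(x)-x)\big)\,d\theta,$$

where the prime denotes the Jacobian. At zero energy $\phi(x)=-x$, and so $S=\sum_l\big(I-D_k\nabla^2\ell(x)\big)^{2l}$. The matrix $D_k\nabla^2\ell(x)$ has real spectrum, so every eigenvalue of $S$ is at least $1$. By compactness, $S^{-1}$ is uniformly bounded when $a_0$ is small. Therefore $|\phi^2(x)-x|\lesssim|w|$.

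Finally, let $i=(k-1)n+l+1$ with $0\le l<n$, so that $x_i=\phi^l(x)$. The matching step of the reversed epoch meets

$$-x_i'=\phi^{2n-1-l}(x)+O(|w|)=\phi(x_i)+O(|w|),$$

because the exponents $2n-1-l$ and $l+1$ have the same parity. It follows that

$$D_k(r_i-r_i')=x_i-\phi^2(x_i)+O(|w|)=O(|w|),$$

which proves (10). ∎
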